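# The critical multiplier of iterative best-basis wavelet denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iterative wavelet denoising deletes the coefficients that exceed $F$ times the standard deviation of the current residual. In a fixed basis, a constant $F$ above a shape-dependent bound keeps the residual from vanishing. We study the best-basis version, in which a threshold-based cost selects a new wavelet packet basis at each iteration. The noise is a linear process with summable coefficients, positive spectrum and i.i.d. innovations of any finite-variance law. We prove that, for $N$ samples, the critical multiplier is $\sqrt{2\ln\ln N}$ to first order, whatever the law and the spectrum. If $F\to\infty$ and $F/\sqrt{2\ln\ln N}$ has a finite limit $a\ne1$, the residual variance converges to the largest root of a scalar equation. This root is zero for $a<1$ and positive for $a>1$. We also obtain the limiting error on sparse transients with bounded signal-to-noise ratio.**

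## I. Introduction

Iterative wavelet denoising, or peeling, goes back to Starck and Bijaoui [1] and to Coifman and Wickerhauser [2], [3]. It extracts transients from stationary noise by repeatedly moving the largest coefficients of the residual into the signal estimate.

Ranta *et al.* [4], [5] interpreted the method as iterative outlier deletion at $F$ standard deviations and asked when it converges to something useful. If $F$ is too small, the residual vanishes and the output equals the input. For generalized Gaussian coefficients they found a sufficient bound on $F$, which depends on the shape and is about 2.49 in the Gaussian case. Lacaux *et al.* [6] later computed the exact critical constant.

These analyses require a fixed basis, whereas the method of [3] selects a new best basis at every iteration. A deletion in one basis alters the coefficients in the others, so the scalar recursion of [4]–[6] is lost. We know of no convergence condition for this case.

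We obtain one here, together with the limit of the algorithm. The library consists of the wavelet packets of any finite orthogonal wavelet filter, and the basis is selected by a threshold-based cost. The noise is a linear process with summable coefficients, positive spectrum and finite variance. If $F\to\infty$ and $F/\sqrt{2\ln\ln N}\to a\neq1$, with $a$ finite, the residual variance tends to the largest solution of

$$\sigma^2=\mathbb E\min(s^2,a^2\sigma^2),\tag{1}$$

where $s^2$ is the variance of the noise in a random, infinitely narrow packet band (Theorem 1). Thus the critical multiplier grows with $N$, and the shape of the noise law plays no role. In pure white noise, the same critical value holds for every deletion rule that continues while a large coefficient remains. For such rules we prove the loss of a fixed fraction of the noise energy below that value (Theorem 2).

For comparison, the one-step best-basis estimator of Donoho and Johnstone [7] uses Gaussian noise and a threshold of order $\sqrt{\ln N}$. Matching pursuit has a stopping rule similar to ours [8], and its behaviour on noise is studied in [9].

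Our proof draws on two ideas from source coding. Counting the possible supports bounds how well noise can be approximated [10]. Repeated removal of large correlations meets this bound when fresh random atoms are used at each step [11], [12]. Here the library is deterministic and the same atoms are reused. We replace independence by a volume inequality that holds simultaneously for all the residuals under consideration.

Section II describes the model and the algorithm. Section III proves the volume inequality for white Gaussian noise, and Section IV transfers it to stationary noise. Section V establishes the convergence theorems. Section VI discusses their consequences and limits.

## II. Iterative best-basis denoising

We observe $z=x+n\in\mathbb R^N$, with $N=2^J$. Fix a real orthogonal filter pair of length $L$, whose transfer functions satisfy

$$|m_0(\omega)|^2+|m_0(\omega+\pi)|^2=2,\qquad |m_1(\omega)|=|m_0(\omega+\pi)|,\qquad m_0(0)=\sqrt2 .$$

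In the periodized packet tree, a *node* $b$ of depth $j$ consists of $N/2^j$ orthonormal atoms, the shifts by multiples of $2^j$ of a packet $w_b$. Each of the $K=J+1$ depths gives an orthonormal basis. Together they form a family $D$ of $M=KN$ atoms. An *admissible basis* is the union of the nodes at the leaves of a binary subtree [13]. We put

$$\Lambda=\sqrt{2\ln K}\sim\sqrt{2\ln\ln N}.$$

Let $\varphi_T$ be any gain function with

$$(c^2-T^2)_+\le\varphi_T(c)\le c^2\,\mathbf 1_{\{|c|\ge T\}}.\tag{2}$$

The upper choice is the deleted energy. The lower one is equivalent to the cost of [7]. Starting from $r_0=z$, the algorithm is:

1) compute $\sigma_k^2=\|r_k\|^2/N$ and $T_k=F\sigma_k$;
2) select an admissible basis maximizing $\sum_g\varphi_{T_k}(\langle r_k,g\rangle)$;
3) obtain $r_{k+1}$ by setting to zero, in this basis, the coefficients of modulus at least $T_k$;
4) repeat until $r_{k+1}=r_k$.

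When it stops, $|\langle r_k,g\rangle|\le T_k$ for all $g\in D$. If it never stops, $r_k\to0$, since each deletion multiplies the energy by at most $1-F^2/N$. We write $r_\infty$ and $\sigma_\infty$ for the final values, and $\hat x=z-r_\infty$.

The assumptions are the following.

**(H1)** $n_i=\sum_l\alpha_l\xi_{i-l}$, where the $\xi_i$ are i.i.d. with mean 0 and variance 1, and $\sum|\alpha_l|<\infty$. The spectrum $S(\omega)=|\sum_l\alpha_le^{-\mathrm il\omega}|^2$ is everywhere positive. Neither $\alpha$ nor the law of $\xi_0$ depends on $N$.

**(H2)** $x$ is deterministic, $\|x\|^2=O(N)$, and $x$ has $o(N/\Lambda^2)$ nonzero coefficients in some admissible basis.

Let $s_b^2\in[\min S,\max S]$ be the variance of $\sum_iw_b(i)n_i$, computed with the non-periodized packet. Orthogonality gives $s_{b0}^2+s_{b1}^2=2s_b^2$. Along a uniformly random branch of the tree, $s_b^2$ is therefore a bounded martingale. Its limit is the variable $s^2$ of (1), and $\mathbb Es^2=\operatorname{Var}n_0$.

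Throughout, $o(1)$ denotes a term tending to zero in probability, uniformly over the sets, vectors, bands and iterations considered.

## III. A geometric approach

We first check that different depths are weakly related.

**Lemma 1** *Let $\mu_d$ be the supremum, over dyadic dimensions at least $2^d$, of the mean of $\|w_b\|_\infty$ over the nodes of depth $d$. Then $\mu_d$ decays geometrically, and $\Gamma=M^{-1}\sum_{g,g'\in D}\langle g,g'\rangle^4$ is bounded in $N$.*

*Proof:* For $b=e_0\dots e_{d-1}$, the Fourier transform of $w_b$ is $\prod_{i<d}m_{e_i}(2^i\omega)$. By Fourier inversion, the mean of $\|w_b\|_\infty$ is at most the average over the Fourier grid of $\prod_{i<d}\phi(2^i\omega)$, where $\phi=(|m_0|+|m_1|)/2\le1$.

Since $\phi(0)=1/\sqrt2$, there is an $\ell$ with $\phi\le3/4$ on $[0,2\pi2^{-\ell})$. On the grid, the first $d$ binary digits of $\omega/2\pi$ are independent and fair. If digits $i+1,\dots,i+\ell$ vanish, then $\phi(2^i\omega)\le3/4$. Using disjoint groups of digits gives $\mu_d\le(1-2^{-\ell}/4)^{\lfloor d/\ell\rfloor}$.

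In the basis of depth $j$, an atom of depth $j+d$ has the coordinates of a shifted packet $w$ of depth $d$, and $\|w\|_4^4\le\|w\|_\infty$. Hence $\Gamma\le1+2\sum_{d\ge1}\mu_d$. ■

Let $h(\varepsilon)=\varepsilon\ln(e/\varepsilon)$. Define the complexity of a set $I\subset D$ by

$$H(I)=\sum_{\text{nodes }b}|b|\,h\big(|I\cap b|/|b|\big),$$

where $|b|$ is the number of atoms of $b$. The function $h$ is concave and increasing on $[0,1]$, with $h(0)=0$. So $H$ is monotone and subadditive, and Jensen's inequality gives, for $|I|\le N$,

$$H(I)\le\begin{cases}Nh(|I|/N)&\text{if $I$ lies in an admissible basis,}\\ |I|\ln K+Nh(|I|/N)&\text{always.}\end{cases}\tag{3}$$

For an integer $t\ge1$, let $q=q(t)=\mathbb P(|G|\ge t)$, with $G$ standard Gaussian. Consider the norm

$$\|y\|_{(t)}=\frac1{tqM}\max\Big\{\sum_g\theta_g|\langle y,g\rangle|:\ 0\le\theta_g\le1,\ \sum_g\theta_g\le qM\Big\}.$$

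It is the mean of the largest fraction $q$ of the coefficient moduli, divided by $t$. For every $\lambda\ge0$,

$$\|y\|_{(t)}\le\frac1t\Big[\lambda+\frac1{qM}\sum_g\big(|\langle y,g\rangle|-\lambda\big)_+\Big].\tag{4}$$

In this section, $\zeta$ is a standard Gaussian vector of $\mathbb R^N$, and $W(C)=N^{-1}\mathbb E\sup_{y\in C}\langle\zeta,y\rangle$.

**Lemma 2** *The set $C=\{y:\|y\|_{(t)}\le\beta,\ \|y\|\le A\sqrt N\}$ satisfies*

$$W(C)\le\beta+\frac{\beta+A\sqrt\Gamma}{\sqrt{Kq}}.$$

*Proof:* Write $f(c)=\operatorname{sign}(c)\mathbf 1_{\{|c|\ge t\}}=\kappa c+\tilde f(c)$, where $\kappa=\mathbb E[Gf(G)]\ge tq$. Since $\sum_g\langle\zeta,g\rangle g=K\zeta$,

$$\zeta=\frac1{\kappa K}\sum_gf(\langle\zeta,g\rangle)g-e,\qquad e=\frac1{\kappa K}\sum_g\tilde f(\langle\zeta,g\rangle)g .$$

The Hermite expansion of $\tilde f$ contains only odd degrees at least 3, and $\mathbb E\tilde f(G)^2\le q$. Hermite components of degree $i$ have correlation $\langle g,g'\rangle^i$. Therefore

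$$\mathbb E\|e\|^2\le\frac{q}{\kappa^2K^2}\sum_{g,g'}\langle g,g'\rangle^4\le\frac{\Gamma N}{Kq}.$$

Let $X=(qM)^{-1}\sum_g|f(\langle\zeta,g\rangle)|$, so that $\mathbb EX=1$. As $|f|$ is even, the same expansion gives

$$\operatorname{Var}X\le\frac{q}{(qM)^2}\sum_{g,g'}\langle g,g'\rangle^2=\frac1{qN}\le\frac1{Kq}.$$

The weights $|f(\langle\zeta,g\rangle)|/\max(1,X)$ are feasible in the definition of the norm. Hence, for $y\in C$,

$$\langle\zeta,y\rangle\le\max(1,X)\,N\beta+A\sqrt N\,\|e\|.$$

Taking expectations proves the lemma. ■

The next result says that subtracting a sparse vector cannot make Gaussian noise very small or very flat.

**Proposition 1** *Fix $A\ge1$, $\eta\in(0,1)$ and a sequence $\delta_N\to0$. With probability tending to one,*

$$\frac{\|\zeta-u-y\|}{\sqrt N}+\|y\|_{(t)}\ge e^{-H(I)/N}-\eta\tag{5}$$

*for all $I\subset D$ with $|I|\le\delta_NN$, all $u\in\operatorname{span}I$ with $\|u\|\le A\sqrt N$, all $y\in\mathbb R^N$, and all $t$ with $Kq(t)\ge\sqrt{\ln K}$.*

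*Proof:* We work on the event $\Omega=\{(1-\eta/2)N\le\|\zeta\|^2\le4N\}$, whose probability tends to one.

a) *Volume.* Let $B$ be the Euclidean unit ball. Urysohn's inequality [14, Ch. 1] states that, for compact convex $C$,

$$(\operatorname{vol}C/\operatorname{vol}B)^{1/N}\le NW(C)/\mathbb E\|\zeta\|.$$

Since $\operatorname{vol}B\le(2\pi e/N)^{N/2}$ and $\mathbb E\|\zeta\|\ge\sqrt{N-1}$, we get $\operatorname{vol}C\le2(2\pi e)^{N/2}W(C)^N$. Bounding the Gaussian density on $\Omega$ yields

$$\mathbb P(\{\zeta\in C\}\cap\Omega)\le2e^{\eta N/4}W(C)^N.\tag{6}$$

b) *Counting.* There are fewer than $2N$ nodes and $|I|=o(N)$. So the vector of counts $(|I\cap b|)_b$ takes $e^{o(N)}$ values. Given these counts, there are at most $e^{H(I)}$ sets. Thus at most $v^{-N}e^{o(N)}$ sets satisfy $e^{-H(I)/N}\ge v$.

c) *Union bound.* Suppose that (5) fails. Then $\|y\|\le(A+3)\sqrt N$. Round the two terms on the left up, and $e^{-H(I)/N}$ down, to multiples of $\eta/8$. Call the results $\beta_1,\beta_2,v$. Then $\beta_1+\beta_2\le v-5\eta/8$, and $\zeta$ belongs to

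$$C=\big(\operatorname{span}I\cap A\sqrt NB\big)+\beta_1\sqrt NB+\big\{y:\|y\|_{(t)}\le\beta_2,\ \|y\|\le(A+3)\sqrt N\big\}.$$

The functional $W$ is additive under Minkowski sums. By Lemmas 1 and 2, for large $N$,

$$W(C)\le A\sqrt{\delta_N}+\beta_1+\beta_2+o(1)\le v-\eta/2\le v(1-\eta/2).$$

By (6) and b), the union over $I$ has probability at most

$$2e^{o(N)}e^{\eta N/4}(1-\eta/2)^N\le e^{-\eta N/4+o(N)}.$$

There are only $O(\Lambda)$ choices of $(\beta_1,\beta_2,v,t)$. ■

## IV. Stationary noise modelling

A *band* is the space spanned by a node $b$ of depth $j$. It has dimension $N'=N/2^j$. The node and its descendants form a packet library $D_b$ of this space, with $K'=K-j$ depths and $M'=N'K'$ atoms. We write $y_b\in\mathbb R^{N'}$ for the coefficients of $y$ in the node, and "avg" for the mean over the $2^j$ bands.

Narrow bands of noise are nearly white and Gaussian. Central limit theorems of this kind are known [15]. We need a version in mean square.

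**Lemma 3** *Under (H1), there are standard Gaussian vectors $\zeta_b\in\mathbb R^{N'}$, defined on an enlarged probability space and not necessarily independent of one another, such that*

$$\lim_{j\to\infty}\limsup_{N\to\infty}\ \operatorname{avg}\ \mathbb E\|n_b-s_b\zeta_b\|^2/N'=0 .$$

*Proof:* Truncate $\alpha$ to $[-Q,Q]$ and make the convolution circular. With $\tau_Q=\sum_{|l|>Q}|\alpha_l|$, this perturbs $n$ by a vector of mean squared norm at most $N\tau_Q^2+o(N)$, and each $s_b$ by at most $\tau_Q$. It therefore suffices to treat a circular filter with fixed $Q$. Positivity of $S$ is not used in this proof.

a) *Gaussian approximation.* Cut $\xi$ into $N'$ segments of length $2^j$. Each coordinate of $n_b$ depends on at most $L'=L+2Q+1$ consecutive segments. So, up to a shift of indices,

$$n_b(i)=\sum_{l<L'}U_{i+l}(l),$$

where the $U_i\in\mathbb R^{L'}$ are i.i.d. and $U_i$ is a linear function of segment $i$. Its weight vectors have total squared norm at most $\|\alpha\|_1^2$. Each has norm at most $\sqrt{L'}\,\|\alpha\|_1\|w_b\|_\infty$.

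The quadratic Wasserstein distance from $U_i$ to the centred Gaussian law with the same covariance is bounded, and it tends to zero with $\|w_b\|_\infty$. Indeed, along any subsequence on which the covariances converge, Lindeberg's theorem gives weak convergence, and the second moments converge too.

Couple the $U_i$ optimally and independently with Gaussian vectors. This produces a vector $n_b'$ with the law that $n_b$ would have for Gaussian $\xi$. The quantity $\mathbb E\|n_b-n_b'\|^2/N'$ is at most $L'$ times the squared distance above. By Lemma 1, its average tends to zero as $j\to\infty$.

b) *Whitening.* Let $S_b$ be the spectrum of the band and $\gamma_b$ its autocovariance. The $S_b$ are trigonometric polynomials of degree at most $L'$. With $p=|m_0(\omega)|^2/2$,

$$S_{b0}(2\omega)=pS_b(\omega)+(1-p)S_b(\omega+\pi),$$

and the same holds for $S_{b1}$ with $p$ and $1-p$ exchanged. Put $\Delta_b(\omega)=S_b(\omega)-S_b(\omega+\pi)$. Squaring and integrating gives

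$$\tfrac12\int(S_{b0}^2+S_{b1}^2)=\int S_b^2-\int p(1-p)\Delta_b^2 .$$

Telescoping over the depths shows that $\operatorname{avg}\int p(1-p)\Delta_b^2\to0$. The weight $p(1-p)$ is a nonzero trigonometric polynomial, and norms on a finite-dimensional space are equivalent. Hence $\operatorname{avg}\int\Delta_b^2\to0$, which means that $\operatorname{avg}\gamma_b(l)^2\to0$ for odd $l$.

Moreover, $|S_{be}(2\omega)-S_b(\omega)|\le|\Delta_b(\omega)|$. So $\gamma_{be}(l)-\gamma_b(2l)\to0$ in mean square over the bands. By induction on the power of 2 dividing $l$, we obtain $\operatorname{avg}\gamma_b(l)^2\to0$ for every $l\neq0$.

Finally, write $n'_b$ as a standard Gaussian vector $\zeta_b$ circularly filtered by $\sqrt{S_b}$. Then

$$\mathbb E\|n_b'-s_b\zeta_b\|^2/N'\le\sup|S_b-s_b^2|\le\sum_{0<|l|\le L'}|\gamma_b(l)|,$$

whose average tends to zero. ■

**Proposition 2** *Assume (H1), and let $z$ be any random vector with $\|z-n\|^2=o(N)$. Fix $A$ and a sequence $\delta_N\to0$ with $\delta_N\ge1/K$. If $j\to\infty$ slowly enough, there is a set of* good *bands, of proportion $1-o(1)$, with the following property.*

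*Let $|I|\le\delta_NN$, $u\in\operatorname{span}I$, $\|u\|\le A\sqrt N$ and $r=z-u$. For a good band $b$, put $v_b=s_be^{-H(I\cap D_b)/N'}$. Then:*

*(i) for all $y\in\mathbb R^{N'}$ and all $t$ with $Kq(t)\ge\ln K$, the norm being that of $D_b$,*

$$\|r_b-y\|/\sqrt{N'}+\|y\|_{(t)}\ge v_b-o(1);$$

*in particular, $\|r_b\|/\sqrt{N'}\ge v_b-o(1)$;*

*(ii) if $\lambda>0$, $1/K\le\varepsilon\le\delta_N$ and $\sum_{g\in D_b}(|\langle r,g\rangle|-\lambda)_+\le\varepsilon\lambda M'$, then*

$$\frac{\lambda}{\sqrt{2\ln(1/\varepsilon)}}\ge v_b-o(1).$$

*Proof:* First fix $j$. Atoms of the other libraries $D_{b'}$ are orthogonal to the band $b$. An atom of depth less than $j$ overlaps at most $2L+1$ atoms of the node $b$. So $u_b$ lies in the span of $I\cap D_b$ and of $o(N')$ atoms of that node. These extra atoms add $o(N')$ to the complexity.

Apply Proposition 1 in the band to $\zeta_b$, $u_b/s_b$ and $y/s_b$. We obtain (i) with an additional error $\psi_b=\|z_b-s_b\zeta_b\|/\sqrt{N'}$.

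By a diagonal argument, this remains true simultaneously in all bands when $j\to\infty$ slowly. Lemma 3 then gives $\operatorname{avg}\psi_b^2=o(1)$. Call $b$ good if $\psi_b\le(\operatorname{avg}\psi^2)^{1/4}$. By Markov's inequality, these bands have proportion $1-o(1)$. This proves (i).

For (ii), take the largest integer $t$ with $q(t)\ge\varepsilon\ln(1/\varepsilon)$. Then $Kq(t)\ge\ln K$ and $t\sim\sqrt{2\ln(1/\varepsilon)}$, uniformly in $\varepsilon$. By (4),

$$\|r_b\|_{(t)}\le(\lambda/t)(1+\varepsilon/q)=(1+o(1))\lambda/t .$$

It remains to use (i) with $y=r_b$. ■

## V. Convergence of the algorithm

**Theorem 1** *Assume (H1) and (H2). Let $F\to\infty$ with $F/\Lambda\to a\in[0,\infty)$, $a\neq1$, and let $\sigma_*^2$ be the largest solution of (1). For the algorithm of Section II, in probability,*

$$\sigma_\infty^2\to\sigma_*^2,\qquad\frac{\|\hat x-x\|^2}N\to\mathbb Es^2-\sigma_*^2=\mathbb E(s^2-a^2\sigma_*^2)_+ .$$

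*If $a<1$, then $\sigma_*=0$. If $a>1$, then $\sigma_*^2\ge\min S>0$.*

*Proof:* Let $f(v)=\mathbb E\min(s^2,a^2v)$. If $a<1$, then $f(v)\le a^2v$, so $\sigma_*=0$. If $a>1$, the function $f$ is concave and bounded, has slope $a^2$ at zero, and satisfies $f(\min S)\ge\min S$. It thus has a single positive fixed point $\sigma_*^2\ge\min S$, with $f(v)>v$ on $(0,\sigma_*^2)$. In both cases, $f(v)<v$ for $v>\sigma_*^2$.

We use Proposition 2 with $\delta_N=1/F$, $2^j\le\sqrt F$ and a large enough constant $A$. From now on, averages are over good bands. Since $s_b$ is bounded, omitting the other bands changes averages of bounded functions of $s_b$ by $o(1)$. The ergodic theorem gives $\|n\|^2/N=\mathbb Es^2+o(1)$.

a) *The first iteration removes the transient.* Let $I_x$ be the support of $x$ in the basis of (H2). The projection of $n$ on $\operatorname{span}I_x$ has mean energy at most $|I_x|\max S=o(N)$. Also $\langle x,n\rangle=o(N)$, since its variance is $O(N)$.

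By (2) and the optimality of the selected basis, the first iteration deletes an energy at least

$$\sum_{g\in I_x}\big(\langle z,g\rangle^2-T_0^2\big)=\|x\|^2-o(N).$$

Hence $\|r_1\|^2\le\|n\|^2+o(N)$.

Write $r_1=n-u$. The vector $u$ is spanned by two sets of $O(N/F^2)$ atoms, each contained in an admissible basis. By (3), their complexity in every band is $o(N')$. Proposition 2(i), applied to $n$ and $u/2$, gives $\|n-u/2\|^2\ge\|n\|^2-o(N)$. The identity

$$\|n-u/2\|^2=\tfrac12\big(\|n\|^2+\|r_1\|^2\big)-\tfrac14\|u\|^2\tag{7}$$

then shows that $\|u\|^2=o(N)$.

We restart the algorithm from $r_1$. We may thus assume that $\|z-n\|^2=o(N)$, and must find the limits of $\sigma_\infty^2$ and $\|z-r_\infty\|^2/N$.

b) *Complexity of the deleted atoms.* Fix $\rho>0$, and consider any $k$ such that $\sigma_i\ge\rho$ for all $i<k$. The set $I_k$ of atoms deleted before iteration $k$ has at most $\|z\|^2/(F\rho)^2\le\delta_NN$ elements, and $z-r_k\in\operatorname{span}I_k$.

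Fix a good band $b$. Let $E_i$ be the energy deleted at iteration $i$ on atoms of $D_b$. Put

$$\varepsilon_i=\frac{E_i}{N'T_i^2},\qquad\bar\varepsilon_i=\max(\varepsilon_i,1/K),\qquad V_k=s_b^2\exp\Big(-2\sum_{i<k}\varepsilon_i\ln\frac e{\bar\varepsilon_i}\Big).$$

At most $N'\varepsilon_i$ atoms of $D_b$ are deleted at iteration $i$. Moreover, $\sum_{i<k}\varepsilon_i=O(2^j/F^2)\le\delta_N$.

Apply the first bound of (3), in the band, to each iteration with $\varepsilon_i\ge1/K$. Apply the second bound to the union of all other iterations. Subadditivity gives

$$H(I_k\cap D_b)\le N'\sum_{i<k}\varepsilon_i\ln(e/\bar\varepsilon_i)+o(N').$$

Proposition 2 therefore holds for $I_k$ with $\sqrt{V_k}$ in place of $v_b$.

c) *The best basis deletes enough energy.* If $E_i>0$, the selected basis contains an admissible basis of the band. Replacing this part by any single depth of $D_b$ gives another admissible basis. By optimality and (2), averaged over the depths,

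$$E_i\ge\frac1{K'}\sum_{g\in D_b}\big(\langle r_i,g\rangle^2-T_i^2\big)_+\ge\frac{T_i}{K'}\sum_{g\in D_b}\big(|\langle r_i,g\rangle|-T_i\big)_+ .$$

This is the hypothesis of Proposition 2(ii), with $\lambda=T_i$ and $\varepsilon=\bar\varepsilon_i$. Fix $\gamma>0$. Whenever $V_i\ge\gamma$, we get

$$2V_i\ln(e/\bar\varepsilon_i)\le(1+o(1))T_i^2 .$$

We also have $2\ln(e/\bar\varepsilon_i)\le(1+o(1))\Lambda^2$, and

$$V_i-V_{i+1}\le2V_i\varepsilon_i\ln(e/\bar\varepsilon_i)=o(1).$$

Together these give, for $V_i\ge\gamma$,

$$\frac{E_i}{N'}\ge(1-o(1))\,(V_i-V_{i+1})\max\Big(1,\frac{T_i^2}{\Lambda^2V_i}\Big).\tag{8}$$

This is trivially true when $E_i=0$ as well.

d) *Energy balance.* The iterations with $V_i<\gamma$ lower $V$ by at most $\gamma$ in total. Summing (8) and letting $\gamma\to0$ gives

$$\sum_{i<k}E_i/N'\ge s_b^2-V_k-o(1).$$

Suppose in addition that $T_i^2\ge\theta\Lambda^2$ for all $i<k$, with $\theta>0$ fixed. The maximum in (8) is then at least $1+(1-V_i/\theta)_+$. This function is bounded and Lipschitz, and the steps of $V$ are $o(1)$. Comparison with its integral gives

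$$\sum_{i<k}\frac{E_i}{N'}\ge s_b^2-V_k+\frac{\big(\min(s_b^2,\theta)-V_k\big)_+^2}{2\theta}-o(1).$$

Now average over the good bands. The left side contributes at most $\sigma_0^2-\sigma_k^2+o(1)$, and $\sigma_0^2=\operatorname{avg}s_b^2+o(1)$. On the other hand, Proposition 2(i) gives $\sigma_k^2\ge\operatorname{avg}V_k-o(1)$. Therefore

$$\sigma_k^2=\operatorname{avg}V_k+o(1).\tag{9}$$

Under the additional assumption, the quadratic term must have average $o(1)$, so that

$$\sigma_k^2\ge\mathbb E\min(s^2,\theta)-o(1).\tag{10}$$

e) *The limit.* Take $\rho>\sigma_*$, and suppose that the algorithm stops at iteration $k$ with $\sigma_k\ge\rho$. Proposition 2(ii), with $\lambda=T_k$ and $\varepsilon=1/K$, gives $V_k\le a^2\sigma_k^2+o(1)$ in every good band. Since also $V_k\le s_b^2$, equation (9) yields $\sigma_k^2\le f(\sigma_k^2)+o(1)$. This contradicts $\sigma_k\ge\rho>\sigma_*$. Hence $\sigma_\infty<\rho$ with probability tending to one.

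Now let $a>1$ and $0<\rho<\sigma_*$. Since $f(\rho^2)>\rho^2$, we can choose $\theta<a^2\rho^2$ with $\mathbb E\min(s^2,\theta)>\rho^2$. At a first iteration $k$ with $\sigma_k<\rho$, all earlier thresholds would satisfy $T_i^2\ge\theta\Lambda^2$. Then (10) would give $\sigma_k>\rho$, a contradiction. Thus $\sigma_\infty\to\sigma_*$.

f) *The error.* Put $u=z-r_\infty$. If $a<1$, then $\|r_\infty\|^2=o(N)$, so $\|u\|^2/N\to\mathbb Es^2$.

If $a>1$, Proposition 2(i) applies to $(1+\tau)u$ for $|\tau|\le1$, with the same set of atoms. By (9),

$$\|r_\infty-\tau u\|^2\ge\|r_\infty\|^2-o(N).$$

Taking $\tau$ small, of either sign, gives $\langle r_\infty,u\rangle=o(N)$. Hence $\|u\|^2=\|z\|^2-\|r_\infty\|^2+o(N)$, as required. ■

In white noise, the location of the transition does not depend on the selection rule. A *deletion sequence* starts at $r_0=z$ and makes steps

$$r_{k+1}=r_k-\langle r_k,g\rangle g,\qquad g\in D,\quad|\langle r_k,g\rangle|\ge F\sigma_k,$$

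with an arbitrary choice of $g$. It is *exhaustive* if it ends only when $\max_g|\langle r_k,g\rangle|\le F\sigma_k$. Step 3) of Section II is a succession of such steps, however the basis was chosen.

**Theorem 2** *Let $x=0$, and let the noise be i.i.d. with mean 0 and variance 1.*

*(i) If $\liminf F/\Lambda>1$, then $\|\hat x\|^2=o(N)$, uniformly over all deletion sequences.*

*(ii) If $F/\Lambda\to a\in[0,1)$, with $F>0$ possibly constant, then uniformly over all exhaustive sequences*

$$\sigma_\infty\le\min\Big\{\frac{2+a}3,\ a^{a^2/(1-a^2)}\Big\}+o(1)\le\frac56+o(1).$$

*The second term is read as 1 when $a=0$.*

*Proof:* Use Proposition 2 with $\delta_N=1/\Lambda$, $2^j\le\sqrt\Lambda$ and $s_b=1$. Let $u$ be spanned by $k$ atoms, with $\|u\|\le2\|z\|$ and $R=k\ln K/N$ bounded. By (3) and Jensen's inequality, $\operatorname{avg}v_b\ge e^{-R}-o(1)$. Thus

$$\min\Big\{\frac{\|z-u\|}{\sqrt N},\ \frac{\max_g|\langle z-u,g\rangle|}{\Lambda}\Big\}\ge e^{-R}-o(1).\tag{11}$$

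Every deletion sequence also satisfies

$$\sigma_k\le\sigma_0\exp\big(-kF^2/2N\big)=\sigma_0\exp\big(-RF^2/\Lambda^2\big).\tag{12}$$

(i) At any fixed $R>0$, inequalities (11) and (12) are incompatible. So the sequence ends with $R=o(1)$. Apply (11) to $\hat x/2$ and use identity (7). This gives $\|\hat x\|^2=o(N)$.

(ii) Write $r=r_\infty$ and $\sigma=\sigma_\infty$. We may assume $\sigma\ge1/2$.

If $a>0$, (12) gives $R\le a^{-2}\ln(1/\sigma)+o(1)$. Then (11) gives $a\sigma\ge\sigma^{1/a^2}-o(1)$, which is the second bound.

For the first bound, use Proposition 2(i) with $I=\emptyset$, $y=\tau r_b$ and $t\sim\Lambda$. Averaging over the bands gives

$$\|z-\tau r\|/\sqrt N\ge1-\tau a\sigma-o(1).$$

Squaring and letting $\tau\downarrow0$, we get $\langle z,r\rangle\le Na\sigma+o(N)$. The deleted coefficients $c_k$ satisfy

$$\sum_k|c_k|\le\sum_k\frac{N(\sigma_k^2-\sigma_{k+1}^2)}{F\sigma_k}\le\frac{2N}F(\sigma_0-\sigma).$$

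Hence $|\langle z-r,r\rangle|\le2N\sigma(\sigma_0-\sigma)$. It follows that $\sigma^2\le a\sigma+2\sigma(1-\sigma)+o(1)$, which is the first bound.

Finally, the first bound is at most $5/6$ for $a\le1/2$. The second decreases with $a$ and equals $2^{-1/3}<5/6$ at $a=1/2$. ■

## VI. Discussion

*1) White noise:* Here $s^2=1$. In Theorem 1, the normalized error jumps from 1 to 0 as $a$ crosses 1. This holds for all generalized Gaussian shapes, in contrast with the constants of [5], [6]. With any constant multiplier, Theorem 2 shows that an exhaustive rule asymptotically leaves at most $4/9$ of the noise energy in the residual.

The existence of a non-null fixed point, which is the criterion of [5], no longer decides the outcome. Noiselets have Haar packet coefficients of constant modulus [16]. Their real or imaginary parts thus provide non-null fixed points for every $F>\sqrt2$. By Theorem 1, iterations started from noise do not settle on such a point at the scale of the noise when $F\to\infty$ and $a<1$.

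*2) Coloured noise:* Equation (1) describes reverse water-filling [17, Ch. 10], with the band variances clipped at the level $a^2\sigma_*^2$. A global threshold therefore lets the spectral peaks of the noise into $\hat x$. Separate thresholds, in the spirit of the scale-by-scale method of [4], correct this.

**Corollary** *Under the assumptions of Theorem 1, with $a>1$, run the algorithm separately in each band of a fixed depth $j_0$, each with its own $\sigma_k$. Then $\|\hat x-x\|^2/N$ converges in probability to a limit not exceeding*

$$\frac{a^2}{a^2-1}\,\mathbb E|s^2-s_b^2|,$$

*where $b$ is the node of depth $j_0$ on the random branch. This bound tends to zero as $j_0\to\infty$.*

*Proof:* The projection of $x$ on a band satisfies (H2) there, by the overlap count in Proposition 2. Lemma 3 holds for its sub-bands. So the proof of Theorem 1 applies in the band, with the law of $s^2$ conditioned on $b$.

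Put $d_b=\mathbb E(|s^2-s_b^2|\mid b)$ and $\kappa=1-a^{-2}$. If $d_b\le\kappa s_b^2$, then $f(s_b^2/a^2)\ge s_b^2-d_b\ge s_b^2/a^2$. The clipping level is then at least $s_b^2$, and the limiting error is at most $d_b$. Otherwise, the error is at most $s_b^2<d_b/\kappa$. Average over $b$ and use martingale convergence. ■

*3) Limits of the analysis:* The results are first-order asymptotics. Since $\Lambda$ is only about 2.4 for $N=2^{16}$, lower-order terms matter at practical lengths, and the theorems do not provide a numerical tuning rule. The case $a=1$ is not treated. Complete collapse is proved only for $F\to\infty$ and for gains satisfying (2). For constant $F$, or for the Shannon entropy cost of [13], we have only Theorem 2.

## VII. Conclusion

For iterative denoising with a threshold-based best basis in a wavelet packet library, the critical multiplier is $\sqrt{2\ln\ln N}$ to first order. This value is the same for every linear noise satisfying (H1). Away from it, and for $F\to\infty$ with $F=O(\Lambda)$, equation (1) gives both the limiting residual variance and the limiting error on sparse transients. Above it, band-by-band thresholds make the limiting error arbitrarily small, with no knowledge of the law, level or spectrum of the noise.
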